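# ON THE COMPUTATIONAL LIMITS OF APPROXIMATE LEAST SQUARES ESTIMATION FOR POLYNOMIAL PHASE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate least squares estimator of a chirp is located by searching about $n^3$ grid points. For a phase of degree $d$ the grid has about $n^{d(d+1)/2}$ points, and the known fast methods need stronger signals. We show that, as the degree grows, this loss cannot be avoided under established complexity assumptions. In white Gaussian noise the estimator recovers the signal once its energy is large compared with $d^2\log n$, and this is optimal up to logarithmic factors. In contrast, the partite hypergraph planted clique conjecture implies that, for $d\ge(\log n)^{1+\delta}$, no polynomial time method can estimate or detect the signal at energy $\min(d^C,n^{1/2-\varepsilon})$, for any constant $C$. When $d$ is a power of $n$, the exponent $1/2$ is sharp for detection. We also prove that maximising the periodogram of equally spaced data is NP-hard, and W[1]-hard in the degree. The proofs rest on the fact that, modulo one, a polynomial of low degree can carry an unrelated sinusoid on each of many residue classes.

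**Key Words and Phrases:** Chirp signals, polynomial phase signals, approximate least squares estimators, statistical-computational gap, planted clique, NP-hardness.

## 1. Introduction

Our subject is the *polynomial phase signal model*

$$y(t)=a\,e(\theta^0(t))+X(t),\qquad t=1,\dots,n. \tag{1}$$

Here $e(x)=e^{2\pi ix}$, $a>0$ is the *amplitude*, and the *phase* $\theta^0$ belongs to the space $\mathcal P_d$ of real polynomials of degree at most $d$. The errors $X(t)$ are independent, with independent $N(0,1/2)$ real and imaginary parts. We call $\mathcal E=na^2$ the *energy*. Degree one gives a sinusoid and degree two a chirp.

For the chirp, likelihood methods go back to Abatzoglou (1986) and Djurić and Kay (1990), and least squares asymptotics to Nandi and Kundu (2004). Grover, Kundu and Mitra (2018), working with real chirps, studied the *approximate least squares estimator* (ALSE). It maximises the periodogram

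$$I(\theta)=\frac1n\Big|\sum_{t=1}^n y(t)e(-\theta(t))\Big|^2. \tag{2}$$

In model (1) the ALSE is also the least squares and maximum likelihood estimator. Grover et al. locate it on an $n\times n^2$ grid. The corresponding grid in degree $d$ has about $n^{d(d+1)/2}$ points.

Much of the literature tries to avoid this search. See Peleg and Friedlander (1995), O'Shea (2004), Djurović and Stanković (2014) and McKilliam et al. (2014), and for recent work on cost and thresholds, Kumar and Zackay (2026) and Wei et al. (2026). The underlying question is whether some method matches the threshold of the ALSE at a cost whose exponent does not grow with the degree. We know of no earlier hardness result for this problem.

We give a negative answer, which applies to all estimators and to random data from (1). The ALSE works at energy of order $d^2\log n$. Once $d$ is slightly larger than $\log n$, any polynomial time estimator that works at energy $\min(d^C,n^{1/2-\varepsilon})$ would detect planted cliques in hypergraphs. For randomly sampled times we obtain a gap even at fixed amplitude. In the worst case, we reduce the $K$-clique problem to the maximisation of (2) in degree $6K-1$.

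The closest earlier work is that of Brennan and Bresler (2020). They reduced partite hypergraph planted clique to the spiked tensor model of Montanari and Richard (2014). We borrow their blockwise rotations, together with the Gaussianisation of Ma and Wu (2015) and the cloning of Brennan, Bresler and Huleihel (2018). The new step is that, with suitable Fourier rotations and side lengths, the tensor becomes *exactly* a sample from (1), of small degree. Bruna et al. (2021) proved hardness for a periodic model with high-dimensional Gaussian covariates, whereas (1) has a fixed one-dimensional design.

For worst-case problems, Plaisted (1984) used the Chinese remainder theorem to prove NP-hardness for sparse polynomials with exponentially large exponents. Guruswami and Vardy (2005) proved that Reed–Solomon decoding is NP-hard for specially chosen evaluation points in a large field. Our points are $1,\dots,n$.

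Section 2 gives the statistical threshold. Section 3 treats polynomial time estimators and Section 4 the maximisation of (2). Section 5 concludes. The proofs are in the appendices.

## 2. Main Results on the Statistical Threshold

We write $e(\theta)$ for the vector $(e(\theta(t)))_{t\le n}$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer. The ALSE is denoted by $\tilde\theta$. Its constant term is chosen to make the sum in (2) nonnegative, so that $\tilde\theta$ maximises $\operatorname{Re}\langle y,e(\theta)\rangle$ over $\mathcal P_d$.

A general estimator may return any nonzero $u\in\mathbb C^n$, and may know $a$ and $d$. Its quality is

$$\rho(u)=\frac{|\langle u,e(\theta^0)\rangle|^2}{n\|u\|^2}\in[0,1].$$

A *uniform phase* has independent coefficients, uniform on $[0,1)$. A test *detects* the signal if it distinguishes (1), with a uniform phase, from pure noise with both error probabilities tending to zero.

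**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge2$, $1\le d\le n$, $0<a\le n$ and every $\theta^0\in\mathcal P_d$, with probability at least $1-2/n$,*

$$1-\rho(e(\tilde\theta))\le\frac1n\|e(\tilde\theta)-e(\theta^0)\|^2\le \frac{Cd^2\log n}{\mathcal E}.$$

*If $\mathcal E/(d^2\log n)\to\infty$, a test based on $\max I$ detects the signal.*

*Proof.* See Appendix A.

The phase has only $d+1$ coefficients, but the factor $d^2$ is necessary.

**Theorem 2.** *There is an absolute constant $C$ such that, if $2\le d\le\sqrt n$ and the phase is uniform, every estimator satisfies*

$$\mathbb E\,\rho(u)\le \frac{C(1+\mathcal E)\log d}{d^2}.$$

*Proof.* See Appendix A.

## 3. Main Results for Polynomial Time Estimators

Algorithms in this section may be randomised. As is customary in reductions to Gaussian models, we ignore the rounding of real numbers to polynomially many bits. Parameter sequences are taken to be efficiently computable.

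Consider $k$ sets of vertices, called *sides*, each divided into $K$ known blocks of $b$ vertices. We observe one bit for every $k$-tuple with one vertex from each side. Under $H_0$ the bits are independent and fair. Under $H_1$ one vertex is chosen uniformly from every block, and the bits of all tuples of chosen vertices are set to one.

**Assumption 1.** For every fixed $k\ge3$ and $\varepsilon>0$, if $b\to\infty$ and $K\le b^{1-\varepsilon}$, no polynomial time test distinguishes $H_0$ from $H_1$ with error probabilities tending to zero.

This follows from the partite hypergraph planted clique conjecture of Brennan and Bresler (2020), by grouping their parts into $k$ sides. The next theorem is our main result.

**Theorem 3.** *Fix $\delta,C>0$ and $0<\varepsilon<1/2$. Let $d=d_n$ and $\mathcal E=\mathcal E_n$ satisfy*

$$d\ge(\log n)^{1+\delta},\qquad \log n\le\mathcal E\le\min\{d^C,\,n^{1/2-\varepsilon}\}.$$

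*Under Assumption 1, no polynomial time test detects the signal. Moreover, for a uniform phase, every polynomial time estimator satisfies $\liminf_n\mathbb E\,\rho(u)=0$.*

*Proof.* See Appendix B.

For example, when $d=\lceil(\log n)^2\rceil$, the ALSE succeeds at energy $(\log n)^6$. No fixed power of $\log n$ is enough in polynomial time.

When $d=\lfloor n^\delta\rfloor$ with $0<\delta<1/4$, we obtain the following picture.

| Energy | Conclusion |
|---|---|
| $\mathcal E\ll d^2/\log d$ | No estimator correlates with the signal. |
| $d^2\log n\ll\mathcal E\le n^{1/2-\varepsilon}$ | The ALSE recovers the signal. Under Assumption 1, no polynomial time method estimates or detects it. |
| $\mathcal E\gg n^{1/2}$ | The signal can be detected in linear time. |

The last row holds because $\|y\|^2-n$ has mean $\mathcal E$ and variance $n+2\mathcal E$. Thus no polynomial time test improves by a power of $n$ on the test that ignores the phase altogether. Taking real parts shows that detection is equally hard in the real model.

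Theorem 3 concerns weak signals. With randomly sampled times, a gap appears at every fixed amplitude. For this we use a form of the sparse noisy parity assumption; see Feige (2002), Alekhnovich (2003) and Applebaum, Barak and Wigderson (2010).

**Assumption 2.** Fix $k\ge3$ and $\varepsilon>0$, and let $\eta\le1/4$ satisfy $\eta=N^{-o(1)}$. Suppose we are given $\lfloor N^{k/2-\varepsilon}\rfloor$ samples $(i_1,\dots,i_k,s)$ with independent uniform indices in $\{1,\dots,N\}$. No polynomial time test distinguishes the following cases with vanishing errors:

- the labels $s$ are independent fair signs;
- $s=x_1(i_1)\cdots x_k(i_k)$ for hidden uniform sign vectors $x_j$, each label being flipped independently with probability $\eta$.

**Theorem 4.** *Fix $a,\delta,\varepsilon>0$ with $2\delta<1/2-\varepsilon$, and let $d=\lfloor n^\delta\rfloor$. Suppose (1) is observed, with independent errors, at $m=\lfloor n^{1/2-\varepsilon}\rfloor$ independent uniform times in $\{1,\dots,n\}$. The ALSE formed from these observations satisfies $\rho(e(\tilde\theta))\to1$ in probability. Under Assumption 2, for a uniform phase, every polynomial time estimator satisfies $\liminf_n\mathbb E\,\rho(u)=0$.*

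*Proof.* See Appendix C.

## 4. Main Results for the Maximisation of the Periodogram

We now allow arbitrary real data. Put $M_d(y)=\max_{\theta\in\mathcal P_d}\sqrt{nI(\theta)}$.

**Theorem 5.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. Given a graph on $\nu$ vertices and $1\le K\le\nu$, it outputs $d=6K-1$, a length $n$ with $\nu^4\le n\le C\nu^4$, and integers $\tau,y(1),\dots,y(n)$ with $|y(t)|\le2^{Cd^3}n^C$. If the graph has a $K$-clique, then $M_d(y)\ge\tau+1$. Otherwise $M_d(y)\le\tau-1$.*

*Proof.* See Appendix D.

The Satisfiability Hypothesis of Stearns and Hunt (1990) states that for no $\varepsilon>0$ can 3-SAT with $L$ clauses be solved in time $2^{O(L^{1-\varepsilon})}$.

**Theorem 6.** *Consider the problem of computing $M_d(y)$ to within $1/2$, for integer data.*

*(a) It is NP-hard.*

*(b) It is W[1]-hard with parameter $d$. Thus, unless FPT = W[1], it cannot be solved in time $f(d)$ times a fixed polynomial in the input length.*

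*(c) Under the Satisfiability Hypothesis, for all $\delta>0$ and $0<\varepsilon<1$, it cannot be solved in time $n^{O(d^{1-\varepsilon})}$. This holds even when $d\le(\log n)^\delta$ and the data are bounded by a fixed power of $n$.*

*Proof.* See Appendix D.

Refutations of the Exponential Time Hypothesis and of the worst-case Hyperclique Hypothesis were announced in 2026; see MIT Hardness Group et al. (2026) and Fischer (2026). We use neither hypothesis. Assumptions 1 and 2 exclude only polynomial running time.

## 5. Conclusion

The ALSE of a polynomial phase signal attains the statistical threshold up to logarithmic factors. Under Assumption 1, polynomial time methods miss that threshold for all degrees from $(\log n)^{1+\delta}$ to $n^{1/4-\delta}$. Computing the ALSE is also NP-hard and W[1]-hard.

These results concern the growth of the cost with the degree. They do not decide whether $n^3$ is the right cost for a chirp, and Theorem 6(c) leaves a gap between the exponents $d$ and $d^2$. The complexity of estimation from complete data at fixed amplitude and growing degree also remains open.

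## Appendix A

The following lemma is used for Theorems 2, 3 and 4. For periodic functions it is classical; see Wilson (2006). We need a version that permits a different frequency on each residue class.

**Lemma 1.** *Let $\ell$ be prime, let $K$ be a power of $\ell$, and let $\beta\ge1$ be an integer. Given integers $w_r,x_r$ for $0\le r<K$, define*

$$\varphi(r+Kc)=\frac{w_r+x_rc}{\ell^\beta}\pmod 1,\qquad c\in\mathbb Z.$$

*Then $\varphi$ agrees modulo one on $\mathbb Z$ with a real polynomial of degree less than $K(\beta+1)$.*

*Proof.* Let $T$ be the unit shift on functions $\mathbb Z\to\mathbb R/\mathbb Z$, and let $\Delta=T-1$. Both $(T^K-1)^2$ and $\ell^\beta$ annihilate $\varphi$. Since $K$ is a power of $\ell$,

$$\Delta^K=(T^K-1)+\ell R(T)$$

for an integer polynomial $R$. Raise this identity to the power $\beta+1$. Every term on the right is divisible by $(T^K-1)^2$ or by $\ell^\beta$, so $\Delta^{K(\beta+1)}\varphi=0$. Newton's formula now gives

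$$\varphi(t)=\sum_{j<K(\beta+1)}\Delta^j\varphi(0)\binom tj.$$

Choose real representatives for the numbers $\Delta^j\varphi(0)$. ∎

*Proof of Theorem 1:* Reduce the coefficients of $\theta$ modulo one and round them to multiples of $n^{-d-4}$. This gives a set $\mathcal N$ of at most $n^{10d^2}$ signals such that every $e(\theta)$ is within $4\pi n^{-3}$, in each coordinate, of a member of $\mathcal N$.

Put $H=11d^2\log n$, $f=e(\theta^0)$ and $\tilde f=e(\tilde\theta)$. By a union bound and Markov's inequality, with probability at least $1-2/n$,

$$\|X\|\le n,\qquad |\langle X,g-f\rangle|\le\sqrt H\,\|g-f\|\quad\text{for all }g\in\mathcal N.$$

On this event, the inequality $\operatorname{Re}\langle y,\tilde f\rangle\ge\operatorname{Re}\langle y,f\rangle$ yields

$$\frac a2\|\tilde f-f\|^2\le\operatorname{Re}\langle X,\tilde f-f\rangle\le\sqrt H\,\|\tilde f-f\|+O(1/n).$$

Hence $\|\tilde f-f\|^2=O(H/a^2+1/(an))=O(H/a^2)$. The first inequality of the theorem holds because $n(1-\rho(\tilde f))$ is the squared distance from $f$ to the line spanned by $\tilde f$.

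For pure noise, the same union bound with $f$ replaced by zero gives $\max I=O(H)$ with probability at least $1-2/n$. Under (1), $\sqrt{I(\theta^0)}=\sqrt{\mathcal E}+O_P(1)$. So the test that rejects when $\max I>\mathcal E/2$ detects the signal. ∎

*Proof of Theorem 2:* We may assume that $d$ is large. For each prime $p\in(d/6,d/3]$, let $z_p$ be a uniformly random $p$-periodic sequence of bits, independently for different $p$. Put

$$x(t)=(-1)^{\sum_pz_p(t)},\qquad \varphi(t)=\sum_p\frac{p^2-1}{2p^2}\,z_p(t).$$

By Lemma 1, $\varphi$ agrees modulo one with a member of $\mathcal P_d$. Also $|e(\varphi(t))-x(t)|\le\pi\sum_pp^{-2}=O(1/d)$.

Let $N=1+\sum_p(p-1)$. The prime number theorem gives $cd^2/\log d\le N\le d^2\le n$. We claim that any $N$ consecutive values of $x$ are independent fair signs. Over $\mathbb F_2$, the factors of

$$G(T)=(T-1)\prod_p\frac{T^p-1}{T-1}$$

are pairwise coprime. So the kernel of $G(T)$, on two-sided sequences, is the sum of the spaces of $p$-periodic sequences. The sequence $\sum_pz_p$ is uniform on this kernel. Since $G$ has degree $N$ and nonzero constant term, any $N$ consecutive terms are free coordinates on the kernel. This proves the claim.

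Fix a unit vector $u$, and split it into $\lceil n/N\rceil$ pieces $u_w$, each supported on at most $N$ consecutive times. For $q\ge2$, the inequalities of Minkowski, Khintchine and Cauchy–Schwarz give

$$\big(\mathbb E|\langle u,x\rangle|^q\big)^{1/q}\le C\sqrt q\sum_w\|u_w\|\le C\sqrt{2qn/N}.$$

Therefore $Z=|\langle u,x\rangle|^2/n$ satisfies $\mathbb E\exp(cNZ)\le2$ for an absolute constant $c>0$.

Let $P$ be the joint law of the bits and of $y=ae(\varphi)+X$. Let $P_0$ be their joint law when $y$ is pure noise independent of the bits. The Kullback–Leibler divergence of $P$ from $P_0$ is $\mathcal E$. Under $P_0$, any normalised estimator $u(y)$ is independent of $x$, so the exponential bound still holds. The variational inequality for the divergence gives

$$cN\,\mathbb E_PZ\le\mathcal E+\log2.$$

As $\rho\le2Z+O(d^{-2})$, the required bound holds for the phase $\varphi$.

Finally, a uniform phase may be generated, with coefficients modulo one, as $\varphi+\theta'$ with $\theta'$ uniform and independent. Revealing $\theta'$ to the estimator and multiplying the data by $e(-\theta'(t))$ reduces to the case just treated. ∎

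## Appendix B

*Proof of Theorem 3:* We turn an instance of the problem in Assumption 1 into several independent samples from (1).

**Step 1: Parameters.** Fix $k\ge3$ with $k\delta/(1+\delta)\ge C+4$, and let $\ell_1,\dots,\ell_k$ be the first $k$ primes. For large $N$, let $n_i$ be the smallest power of $\ell_i$ that is at least $N$. Put

$$n=\prod_in_i,\qquad K=\Big\lfloor\min\Big\{\frac d{2\log_2n},\,N^{(1-\varepsilon)/2}\Big\}\Big\rfloor,\qquad b=\lfloor N/K\rfloor.$$

Then $n\asymp N^k$ is polynomial in $b$, and $K\le b^{1-\varepsilon}$ for large $N$.

Let $K_i$ be the largest power of $\ell_i$ not exceeding $K$. Write $b_i=n_i/K_i=\ell_i^{\beta_i}$. Then $b_i\ge b$ and

$$K_i(\beta_i+1)\le2K\log_2n\le d. \tag{3}$$

Since $d/\log n\ge d^{\delta/(1+\delta)}$, for some constant $c>0$ and all large $N$,

$$\prod_iK_i\ge c\min\{d^{C+4},n^{(1-\varepsilon)/2}\}\ge c\,\mathcal E\log^4n.$$

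Put $J=\lceil\log\mathcal E\rceil$ and define $\mu>0$ by

$$\mu^2\prod_iK_i=(J+1)\mathcal E. \tag{4}$$

For large $N$ we have $\mu\le1/\log n$.

**Step 2: Gaussianisation.** Take an instance with parameters $k,K,b$. On side $i$, keep $K_i$ blocks and enlarge each of them to size $b_i$. Tuples containing a new vertex receive independent fair bits. The array now has $n$ entries.

Let $\phi_v$ be the $N(v,1/2)$ density. Replace each one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, which can be sampled by rejection from $\phi_0$.

The function $2\phi_0-\phi_\mu$ is negative only beyond $(\log2)/(2\mu)$, so its negative part has mass at most $\exp(-c\log^2n)$. A fair bit is therefore sent to within $O(\exp(-c\log^2n))$ of $\phi_0$ in total variation.

Give each entry an independent $N(0,1/2)$ imaginary part. Up to total variation $o(1)$, the array is standard complex Gaussian noise under $H_0$. Under $H_1$ it is such noise plus

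$$\mu\,\mathbf 1_{S_1}\otimes\cdots\otimes\mathbf 1_{S_k},$$

where $S_i$ is the set of chosen vertices on side $i$.

**Step 3: Conversion to a time series.** Along each side, apply the unitary discrete Fourier transform within every block. The law of the noise is unchanged. On side $i$, give output $c\in\{0,\dots,b_i-1\}$ of block $r\in\{0,\dots,K_i-1\}$ the label $r+K_ic$.

If $x_{i,r}$ is the position of the chosen vertex in that block, then $\mathbf 1_{S_i}$ becomes $b_i^{-1/2}e(\varphi_i)$, where

$$\varphi_i(r+K_ic)=x_{i,r}\,c/b_i\pmod1.$$

This formula defines a function of period $n_i$ on $\mathbb Z$. By Lemma 1 and (3), it agrees modulo one with a member of $\mathcal P_d$.

The $n_i$ are pairwise coprime, so $t\mapsto(t\bmod n_1,\dots,t\bmod n_k)$ lists every entry exactly once as $t$ runs from $1$ to $n$. In this order the array is

$$Y(t)=\mu\Big(\prod_ib_i\Big)^{-1/2}e\Big(\sum_i\varphi_i(t)\Big)+X(t)$$

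under $H_1$, and pure noise under $H_0$. This is model (1), with phase $\varphi=\sum_i\varphi_i$ of degree at most $d$. By (4), its energy is $(J+1)\mathcal E$.

**Step 4: Cloning and randomisation.** Generate $J$ new noise vectors. Mix $Y$ and these vectors by an orthogonal matrix of order $J+1$ whose first column has all entries equal to $(J+1)^{-1/2}$. Conditionally on the chosen vertices, this gives independent series $y_0,\dots,y_J$. Under $H_1$ each has phase $\varphi$ and energy $\mathcal E$.

For $j\ge1$, multiply $y_j(t)$ by $e(\theta_j(t))$, where the $\theta_j$ are independent uniform phases. Under $H_1$ we obtain independent samples from (1) with uniform phases. Under $H_0$ we obtain pure noise. A polynomial time detector applied to one of them would contradict Assumption 1.

**Step 5: Estimation.** Suppose a polynomial time estimator has $\mathbb E\rho\ge\kappa>0$ for all large $n$. Then $\rho\ge\kappa/2$ with probability at least $\kappa/2$.

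Run it on each of the $J$ samples. Multiply the $j$-th output by $e(-\theta_j(t))$ and normalise it, obtaining unit vectors $u_j$. Declare $H_1$ if

$$\max_{1\le j\le J}|\langle y_0,u_j\rangle|>\mathcal E^{1/4}.$$

The noise in $y_0$ is independent of the $u_j$. Under $H_0$ the error probability is therefore at most $Je^{-\sqrt{\mathcal E}}+o(1)=o(1)$.

Under $H_1$, with probability at least $1-(1-\kappa/2)^J-o(1)$, some $u_j$ has $|\langle e(\varphi),u_j\rangle|^2\ge n\kappa/2$. For the first such $j$,

$$|\langle y_0,u_j\rangle|\ge\sqrt{\kappa\mathcal E/2}-O_P(1).$$

Both error probabilities tend to zero, contrary to Assumption 1. ∎

## Appendix C

*Proof of Theorem 4:* Denote the observations by $(t_i,y_i)$, and let $\mathcal N$ be the net of Appendix A. For $g\in\mathcal N$, the variables $y_i\overline{g(t_i)}$ are independent and uniformly sub-Gaussian, with mean $a\langle e(\theta^0),g\rangle/n$. A union bound gives

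$$\sup_{\theta\in\mathcal P_d}\Big|\frac1m\sum_iy_ie(-\theta(t_i))-\frac an\langle e(\theta^0),e(\theta)\rangle\Big|=O_P\Big(\sqrt{\frac{d^2\log n}m}\Big)=o_P(1).$$

This proves the first assertion.

For the second, fix $k>\max(3,1/\delta)$. Choose distinct primes $p_1,\dots,p_k\in(N/2,N]$ and put

$$n=\prod_jp_j,\qquad R=a+2\sqrt{\log n},\qquad\eta=\tfrac14e^{-4aR}=N^{-o(1)}.$$

From an instance of Assumption 2, keep the samples with $i_j\le p_j$ for all $j$. The Chinese remainder theorem turns their indices into independent uniform times $t\le n$. Since $m\le N^{k/2-k\varepsilon}$, with probability tending to one there are enough samples for $J+1$ batches of size $m$, where $J=\lceil\log n\rceil$.

In the planted case the noiseless label is $x(t)=\prod_jx_j(t\bmod p_j)$. In the $j$-th factor, replace the phase $1/2$ by $(p_j^{2k}-1)/(2p_j^{2k})$. Lemma 1 gives a polynomial $\varphi$ of degree less than $(2k+1)N\le d$ with $|e(\varphi(t))-x(t)|\le1/n$, for large $N$.

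For $s=\pm1$, let $g_s$ be the $N(sa,1/2)$ density conditioned on $[-R,R]$. Since $g_{-s}/g_s\le e^{4aR}$ on this interval,

$$\psi_s=\frac{(1-\eta)g_s-\eta g_{-s}}{1-2\eta}$$

is a density. It satisfies $(1-\eta)\psi_s+\eta\psi_{-s}=g_s$.

In $J$ of the batches, replace each label $s$ by a draw from $\psi_s$, and add an independent $N(0,1/2)$ imaginary part. In the planted case these batches are jointly within total variation $o(1)$ of samples from (1) with phase $\varphi$. Indeed, the truncation costs $O(Jmn^{-4})$, and replacing $x$ by $e(\varphi)$ costs $O(\sqrt{Jm}/n)$.

Suppose an estimator has $\mathbb E\rho\ge\kappa>0$ for all large $n$. Randomise the phases, run it, and undo the randomisation as in Appendix B. Scale the outputs so that $\|u_j\|^2=n$. On the unused batch, compute

$$T_j=\frac1m\sum_is_i\overline{u_j(t_i)}.$$

Given $u_j$ and the hidden signs, $T_j$ has variance at most $1/m$. Its mean is zero for fair labels, and $(1-2\eta)\langle x,u_j\rangle/n$ in the planted case. In the planted case, with probability tending to one, at least one of these means is bounded away from zero. By Chebyshev's inequality, the test $\max_j|T_j|>m^{-1/4}$ contradicts Assumption 2. ∎

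## Appendix D

The reduction places large observations on a few arithmetic progressions, which forces the phase to be nearly integral there. Two lemmas describe the phases that remain. In both, $p,q>d$ are distinct odd primes, $Q=pq$, and $B\subset\{1,\dots,d\}$ satisfies $3|B|>d$. Put

$$W=\{b+Qu:\ b\in B,\ u=0,\dots,Q-1\}.$$

**Lemma 2.** *There is an absolute integer $C_0$ such that the following holds with $C_d=2^{C_0d^3}$. Suppose $\theta\in\mathcal P_d$ and $\|\theta(t)\|_{\mathbb T}\le\eta\le(C_dQ^3)^{-1}$ on $W$. Then some $\theta^*\in\mathcal P_d$ is integer valued on $W$ and satisfies $|\theta-\theta^*|\le C_d\eta$ on $[0,Q^2]$.*

*Proof.* For $u=0,\dots,Q-1$, let $N_b(u)$ be the integer nearest to $\theta(b+Qu)$. Its differences of order $d+1$ are integers of size at most $2^{d+1}\eta<1$, so they vanish. Thus $N_b$ extends to a polynomial of degree at most $d$ with coefficients in $(d!)^{-1}\mathbb Z$.

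The polynomial $N_b(u)-\theta(b+Qu)$ is bounded by $\eta$ at $u=0,\dots,d$. By Lagrange interpolation, its first three derivatives at these points are bounded by $2^{O(d^2)}\eta$.

Define

$$\mathcal Jg=\big(g^{(j)}(b)\big)_{b\in B,\ 0\le j\le3},\qquad w(u)=\big(Q^{-j}N_b^{(j)}(u)\big)_{b\in B,\ 0\le j\le3}.$$

The map $\mathcal J$ is injective on $\mathcal P_d$, and its matrix has integer entries of size $2^{O(d^2)}$. By Cramer's rule, its image is the common kernel of integer linear forms with coefficients of size $2^{O(d^3)}$.

For $u=0,\dots,d$, the vector $w(u)$ is within $2^{O(d^2)}\eta$ of $\mathcal J[\theta(\cdot+Qu)]$. So each of these forms takes at $w(u)$ a value of size at most $2^{O(d^3)}\eta$. That value lies in $(d!Q^3)^{-1}\mathbb Z$, and hence is zero if $C_0$ is large. As $w$ has degree at most $d$, it lies in the image of $\mathcal J$ for every real $u$.

Let $R(\cdot,u)=\mathcal J^{-1}w(u)$, so that $R(x,u)$ is a polynomial in two variables. For $b\in B$ and $j=0,1,2$,

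$$\partial_x^j(\partial_u-Q\partial_x)R(b,u)=Q^{-j}N_b^{(j+1)}(u)-Q\cdot Q^{-j-1}N_b^{(j+1)}(u)=0.$$

As a polynomial in $x$, $(\partial_u-Q\partial_x)R$ thus has at least $3|B|>d$ zeros, counted with multiplicity. It vanishes identically. Hence $R(x,u)=\theta^*(x+Qu)$, where $\theta^*=R(\cdot,0)$. In particular $\theta^*(b+Qu)=N_b(u)$.

Finally, $|\theta-\theta^*|\le\eta$ on $W$, and $W$ contains $d+1$ points with mutual distances at least $Q^2/(4d)$. Lagrange interpolation bounds the difference on $[0,Q^2]$ by $(d+1)(4d)^d\eta$. ∎

**Lemma 3.** *If $\theta^*\in\mathcal P_d$ is integer valued on $W$, there are integer polynomials $g,h$ such that $\theta^*(t)\equiv g(t)/p^2+h(t)/q^2\pmod1$ for every integer $t$.*

*Proof.* By Newton's formula, $\theta^*$ is integer valued on each whole progression $b+Q\mathbb Z$, $b\in B$, and its coefficients lie in $(d!Q^d)^{-1}\mathbb Z$. Use partial fractions to write $\theta^*=\psi+\theta_p+\theta_q$ in $\mathcal P_d$, with denominators dividing $d!$, $p^d$ and $q^d$ respectively. These numbers are pairwise coprime, so each summand is integer valued on the progressions.

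A progression $b+Q\mathbb Z$ meets every class modulo $d!$. Hence $\psi$ is integer valued everywhere. It also meets every class modulo $p^d$ that is congruent to $b$ modulo $p$. Hence $\theta_p$ is integer valued on $b+p\mathbb Z$.

Write $\theta_p=g/p^s$ with $g\in\mathbb Z[t]$ and $s\ge0$ minimal. If $s\ge3$, then for every $b\in B$ and every integer $c$,

$$g(b)+pc\,g'(b)+p^2c^2g''(b)/2\equiv0\pmod{p^3}.$$

Taking $c=0,1,-1$ shows that $g(b)$, $g'(b)$ and $g''(b)/2$ are divisible by $p$. The reduction of $g$ modulo $p$ is nonzero and has degree at most $d$, yet it has $|B|$ distinct roots of multiplicity at least three. This is impossible, so $s\le2$. The same argument applies to $q$. ∎

*Proof of Theorem 5:* Label the vertices $1,\dots,\nu$ and choose distinct primes $p,q\in(6\nu,24\nu]$. Put $d=6K-1$, $Q=pq$, $n=Q^2$ and $B=\{K+1,\dots,3K\}$. Then $3|B|>d$.

**Step 1: The data.** For a residue $x$, let $|x|$ be the absolute value of its representative closest to zero. For $1\le i,j\le K$, define $f_{ij}:\mathbb Z/p\times\mathbb Z/q\to\{0,1\}$ as follows. If $i=j$, it equals one exactly when $|x|$ and $|x'|$ are the same vertex. If $i\ne j$, it equals one exactly when they are adjacent vertices.

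The maximum of $\sum_{i,j}f_{ij}(x_i,x'_j)$ is $K^2$ if there is a $K$-clique, and at most $K^2-1$ otherwise. Expand

$$f_{ij}(x,x')=\sum_{c\bmod p}\ \sum_{c'\bmod q}\hat f_{ij}(c,c')\,e(cx/p+c'x'/q).$$

The coefficients are bounded by one, and they are real because $f_{ij}$ is even. Set $z(t)=\hat f_{ij}(c,c')$ at the unique $t\in\{1,\dots,n\}$ with

$$t\equiv i+pc\pmod{p^2},\qquad t\equiv j+qc'\pmod{q^2}. \tag{5}$$

These $K^2Q$ points are distinct and lie outside $W$. Put

$$\eta=(100C_dK^2Q^3)^{-1},\qquad\Lambda=K^2Q\eta^{-2}.$$

Set $z=\Lambda$ on $W$, and $z=0$ at all remaining points. Since the constant term of $\theta$ is free, $M_d(z)$ is the maximum of

$$F(\theta)=\sum_tz(t)\cos2\pi\theta(t).$$

**Step 2: A clique gives a large value.** Let $v_1,\dots,v_K$ be a clique. The differences of the nodes $1,\dots,3K$ are units modulo $p^2$. Hermite interpolation therefore gives $g\in\mathbb Z[t]$, of degree at most $6K-1$, such that modulo $p^2$

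$$g(i)\equiv0\ \ (1\le i\le3K),\qquad g'(i)\equiv v_i\ \ (1\le i\le K),\qquad g'(i)\equiv0\ \ (i\in B).$$

Choose $h$ in the same way modulo $q^2$, and let $\theta=g/p^2+h/q^2$. We use the congruence

$$g(i+pc)\equiv g(i)+pc\,g'(i)\pmod{p^2} \tag{6}$$

and its analogue for $h$. They show that $\theta$ is integral on $W$, and equals $cv_i/p+c'v_j/q$ modulo one at the point (5). Thus $F(\theta)=\Lambda|W|+K^2$.

**Step 3: A large value gives a clique.** Suppose $F(\theta)>\Lambda|W|+K^2-1/2$. The points (5) contribute at most $K^2Q$ to $F$, and $1-\cos2\pi x\ge8\|x\|_{\mathbb T}^2$. It follows that $\|\theta(t)\|_{\mathbb T}\le\eta$ on $W$.

Take $\theta^*$ from Lemma 2 and $g,h$ from Lemma 3. Replacing $\theta$ by $\theta^*$ at the points (5) changes their total contribution by at most $2\pi C_d\eta K^2Q<1/2$. By (6), the points belonging to $(i,j)$ then contribute

$$\cos\Big(2\pi\Big(\frac{g(i)}{p^2}+\frac{h(j)}{q^2}\Big)\Big)f_{ij}(g'(i),h'(j))\le f_{ij}(g'(i),h'(j)).$$

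The set $W$ contributes at most $\Lambda|W|$. Hence $\sum_{i,j}f_{ij}(g'(i),h'(j))>K^2-1$, and there is a $K$-clique.

**Step 4: Rounding.** Compute integers $y(t)$ within one of $20nz(t)$. Then $|M_d(y)-20nM_d(z)|\le n$. The theorem follows with $\tau=20n(\Lambda|W|+K^2)-5n$. ∎

*Proof of Theorem 6:* The clique problem is NP-hard, and it is W[1]-hard in $K$ (Downey and Fellows, 1995). So (a) and (b) follow from Theorem 5.

For (c), fix $0<\beta<\min\{1/4,\delta/(1+\delta)\}$. Split a 3-SAT formula with $L$ clauses into $K=\lceil L^\beta\rceil$ nearly equal groups of clauses. Create a vertex for each group and each assignment of its variables that satisfies its clauses. Join consistent assignments from different groups, and add isolated vertices until $\nu=K8^{\lceil L/K\rceil}$. The formula is satisfiable exactly when this graph has a $K$-clique.

Theorem 5 gives $\log n\asymp L^{1-\beta}$ and $d\asymp L^\beta$. For large $L$ we have $d\le(\log n)^\delta$ and $2^{Cd^3}\le n$. A running time of $n^{O(d^{1-\varepsilon})}$ would therefore solve 3-SAT in time $2^{O(L^{1-\beta\varepsilon})}$. ∎
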